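# When Side Information Hurts: Sign Traps and a Width Threshold for Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Client-specific side information lets a federated model personalize without local parameters. It also looks safe to include, because the model can represent a predictor that ignores it. We ask whether Federated Averaging (FedAvg) finds that predictor. We study matrix completion with side information, where all clients share a zero-loss solution, and show that it need not. At width one, the side information cuts the parameter space into chambers, and we prove that every chamber without a solution is a trap. Started deep inside one, FedAvg with step size $\eta$ stays there for $\Omega(\eta^{-2})$ rounds, and forever if the clients run gradient flow, whereas centralized descent succeeds in $O(\eta^{-1})$ steps. For large initializations, the width that guarantees convergence on rank-one problems is exactly the dimension of the side information. At every smaller width, FedAvg can converge to the zero predictor even though all clients hold identical data. Finally, two local steps of any small size suffice to turn a strict saddle into an attractor.

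## 1 Introduction

Personalized federated learning aims to give each client a model suited to its own data. The PerFedSI framework of Collins et al. [1] does this with global parameters only. Client $m$ holds a vector $z_m$ of side information, such as an embedding or a one-hot code, and the shared model takes $z_m$ as an extra input. In their Model 2, a learned function of $z_m$ multiplies the features element-wise. The model is trained by FedAvg [2].

One rarely knows in advance whether the side information is relevant. Remark 2.2 of [1] notes that Model 2 can ignore it by learning a constant multiplier. That is a statement about what the model can represent, and it leaves open what FedAvg actually learns. The convergence theorem of [1] does not settle the matter, since it starts near a solution and assumes that both factors stay bounded. The usual explanation for failures of FedAvg does not apply either, because here the clients have a common minimizer.

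We show that side information creates a failure of its own. Clients with different side information can fit the same data with opposite signs. Averaging cancels their updates to one factor but keeps their updates to the other, and the growth of that factor locks the disagreement in. Our contributions are:

- **A trap in every wrong chamber.** At width one, for any side information, FedAvg preserves every incorrect sign pattern once the embedding layer is large. This holds with the client sampling and entry sampling of [1].
- **A sharp width threshold.** Width one suffices for centralized training on a rank-one problem. From large initializations, FedAvg needs width $k$, the dimension of the side information, and width $k$ is enough. The hard instances have identical data on all clients.
- **Permanent failure with two local steps.** At every width there is a perfectly conditioned rank-one instance on which the zero predictor is an attractor, for all $\tau\ge2$ local steps and all small step sizes. On ill-conditioned instances it is reached from arbitrarily small initializations.

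Related work is discussed in Appendix A.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the standard basis vectors, and $\Pi_F$ for the orthogonal projection onto a subspace $F$. For $a\ne0$ we let $\hat a=a/\|a\|$.

## 2 PerFedSI for Matrix Completion

There are $M$ clients. Client $m$ has nonzero side information $z_m\in\mathbb R^k$ and ratings $y_m=M_*z_m\in\mathbb R^d$. We assume $\Sigma:=\frac1M\sum_m z_mz_m^\top\succ0$. A model of width $p$ consists of $U\in\mathbb R^{d\times p}$ and $V\in\mathbb R^{k\times p}$, and its loss is

$$\mathcal L(U,V)=\frac1M\sum_{m=1}^M\mathcal L_m(U,V),\qquad \mathcal L_m(U,V)=\tfrac12\|UV^\top z_m-y_m\|^2. \tag{1}$$

This is the objective of [1], where $p=\operatorname{rank}(M_*)$.

**Algorithm.** In each round, either all clients participate or $C$ clients are drawn independently and uniformly. A participant with data $(z,y)$ starts from the server's model and takes $\tau$ steps

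$$U_{s+1}=U_s-\eta D_sr_s\,z^\top V_s,\qquad V_{s+1}=V_s-\eta z\,(D_sr_s)^\top U_s, \tag{2}$$

where $r_s=U_sV_s^\top z-y$. The diagonal $0/1$ matrix $D_s$ selects the items used in step $s$. Full gradients correspond to $D_s=I$, while [1] selects one uniformly random item. The server averages the returned models, and $(U_t,V_t)$ denotes its model after $t$ rounds. We also allow the clients to run gradient flow on $\mathcal L_m$, and we refer to this case as $\eta=0$.

**Assumption 2.1 (Local work).** There is a constant $h>0$ such that every local run satisfies $\eta\sum_sD_s\succeq hI$. If $\eta=0$, every local flow runs for a time in $[h,\infty]$.

**Remark 2.2 (Sampled entries).** The constant $h$ may be arbitrarily small, so the scaling $\eta\propto1/\tau$ of [1] is covered. Suppose each step uses one random item and $\eta\tau\ge2dh$. By the Chernoff bound, a local run violates the assumption with probability at most $de^{-h/(4\eta)}$. Hence the assumption holds throughout $O(\eta^{-2})$ rounds with probability tending to one as $\eta\to0$.

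## 3 Theoretical Analysis

We initialize $U_0=0$, as is common in low-rank adaptation [3]. This start causes no difficulty for centralized training.

**Proposition 3.1 (Centralized baseline).** *Let $M_*=u_*v_*^\top$, $p\ge1$, $U_0=0$ and $V_0^\top\Sigma v_*\ne0$. Then gradient flow on $\mathcal L$ converges linearly to zero loss. Consequently, as $\eta\to0$, gradient descent reaches any fixed accuracy in $O(1/\eta)$ steps.*

Gradient descent is FedAvg with $\tau=1$, full gradients and full participation. To describe the effect of more local work, we begin with $p=1$, so that $V\in\mathbb R^k$.

**Definition 3.2 (Chambers).** Let $M_*=u_*v_*^\top$ with every $y_m\neq0$. A *chamber* is a connected component of $\{V: z_m^\top V\ne0\text{ for all }m\}$. It is *wrong* if it contains neither $v_*$ nor $-v_*$.

In a wrong chamber, the signs $s_m=\operatorname{sign}\big((z_m^\top V)(z_m^\top v_*)\big)$ take both values. Whatever $U$ is, all clients in one of the two sign groups have $\langle UV^\top z_m,y_m\rangle\le0$. They do no better than by predicting zero, so

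$$\mathcal L(U,V)\ge\frac1{2M}\min_{s=\pm1}\sum_{m:\,s_m=s}\|y_m\|^2. \tag{3}$$

For side information in general position there are $2\sum_{i<k}\binom{M-1}{i}$ chambers [4], and all but two are wrong. We now give our results informally. Formal statements and proofs are in Appendix C.

**Theorem 3.3 (Informal).** *Let $G$ lie in any wrong chamber, let $V_0=\sigma G$ with $\sigma$ large, and let at least two clients be drawn per round. Under Assumption 2.1, with high probability FedAvg stays in that chamber for $\Omega(\eta^{-2})$ rounds, and forever if $\eta=0$. Meanwhile $\|V_t\|$ grows like $(\sigma^4+t)^{1/4}$.*

Thus local work can square the number of rounds. It is natural to try a wider model, and the next result says how much wider it must be.

**Theorem 3.4 (Informal).** *Let $V_0=\sigma G$ with $G$ Gaussian and $\sigma$ large, and let all clients participate. Suppose Assumption 2.1 holds and $\eta$ is small. If $p\ge k$, FedAvg converges linearly on every instance. If $p<k$, there is a rank-one instance with identical ratings on all clients on which, with probability $0.99$, all predictions stay near zero for $\Omega(\eta^{-2})$ rounds. If $\eta=0$, they converge to zero.*

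For $\eta>0$, these two theorems establish a long delay. The failure can also be permanent.

**Theorem 3.5 (Informal).** *For every $p$ there is a rank-one instance with $k=p+1$ and $\Sigma\propto I$ with the following property. For all small $\eta>0$ and all $\tau\ge2$, FedAvg converges to the zero predictor from a nonempty open set of initializations. If $\Sigma$ may be ill-conditioned, this happens with $\tau=2$ from arbitrarily small random initializations.*

**Cost of side information.** Suppose all clients have the same ratings and run gradient flow. If $z_m$ is the same constant for everyone, FedAvg is centralized training and converges. Now give the clients one-hot codes, so that $\Sigma=I/M$, and take $p=1$ and $G$ Gaussian. The model can still fit the data exactly, but the signs $s_m$ are independent coin flips. As $\sigma\to\infty$, the probability of convergence is at most $2^{1-M}+o(1)$. Typically, about half of the clients do no better than the zero predictor in every round.

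**Limitations.** Our results do not contradict Theorem 3.3 of [1], whose regularity event fails on these trajectories. Theorems 3.3 and 3.4 take $\sigma$ large, depending on the instance and on $h$. Small initializations are covered only by Appendix B and by the last part of Theorem 3.5, where the instance depends on the step size and on the initial distribution.

**Conclusion.** A model that can represent a predictor ignoring useless side information may still fail to learn one under FedAvg. In the worst case, the width needed is set by the dimension of the side information rather than by the rank of the ratings. It remains open whether width $k$ guarantees convergence from almost every initialization of every scale.

## A Related Work

**Failures of FedAvg.** On convex problems, local steps can move the fixed point away from the optimum [5, 6]. This bias disappears when the clients share a minimizer, and for least squares FedAvg then converges linearly [7]. Under global regularity assumptions, FedAvg with small steps escapes strict saddles [8]. The saddles in Theorem 3.5 lie at norm $\eta^{-1/2}$, so reducing $\eta$ moves them without removing them. It is well known that averaging models which differ by a symmetry can be harmful [11]. We show that such a mismatch can reinforce itself, and that at width one every inconsistent sign pattern does so.

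**Factorized models.** The closest work is [9], which studies FedAvg on two-layer linear networks when the clients have no common minimizer. There, two local steps help to learn a representation, and that representation sits at the same scale $\eta^{-1/2}$ as our attractor. Discrepancies between federated and pooled low-rank training under heterogeneous data are studied in [10]. Our instances are realizable, and several have identical data. Centralized inductive matrix completion has no bad local minima under suitable sampling conditions [12].

**Techniques.** The conservation of $U^\top U-V^\top V$ under gradient flow is standard [13]. The positive half of Theorem 3.4 is a routine lazy-training argument [14, 15], included to show that the negative half is sharp. The potential in Lemma C.3 puts widely separated weights on a lattice of subspaces, a device also used in many-body scattering [16].

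## B Toy Example: Two Clients with the Same Data

Let $d=p=1$, $z_m=e_m\in\mathbb R^2$ and $y_1=y_2=1$. Both clients run gradient flow to convergence. Write the model as $(u,v_1,v_2)$, and consider the set

$$\Omega=\{v_1v_2<0,\ |u|<\min(|v_1|,|v_2|)\}.$$

Client $m$ conserves $v_m^2-u^2$, which is positive on $\Omega$. So $v_m$ keeps its sign, and the residual decays at rate $u^2+v_m^2$, which is bounded below. The client therefore ends with $u^+v_m^+=1$ and $|v_m^+|>1>|u^+|$.

The two values of $u^+$ have opposite signs, so their average has magnitude below $1/2$. The new value $(v_m+v_m^+)/2$ of $v_m$ has magnitude above $1/2$. Hence $\Omega$ is invariant, and $\mathcal L\ge1/4$ on it. If the three parameters are i.i.d. centered Gaussians of any variance, FedAvg starts in $\Omega$, and so fails, with probability at least $1/6$.

## C Proofs

### C.1 Further Background

*Proof of Proposition 3.1.* Normalize $\|u_*\|=1$. The flow keeps the form $U=u_*u^\top$ with $u\in\mathbb R^p$, and then $\mathcal L=\frac12(Vu-v_*)^\top\Sigma(Vu-v_*)$. The initial gradient is nonzero. So from time $1$ onward the loss is below that of the zero predictor by a fixed amount, and $\|Vu\|$ is bounded below.

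The conservation law $V^\top V=V_0^\top V_0+uu^\top$ gives $\|Vu\|^2\le\|V_0\|^2\|u\|^2+\|u\|^4$. Thus $\|u\|\ge c>0$, and

$$-\dot{\mathcal L}\ge\|\nabla_V\mathcal L\|_F^2=\|u\|^2\|\Sigma(Vu-v_*)\|^2\ge2c^2\lambda_{\min}(\Sigma)\mathcal L.$$

The claim for gradient descent follows from the convergence of Euler's method on bounded time intervals. □

The next lemma describes one local run when the embedding is large.

**Lemma C.1 (One local run).** *Suppose Assumption 2.1 holds. A client with data $(z,y)$ starts from $(U,V)$. Set $v=V^\top z$, $R=\|v\|$, $r=Uv-y$ and $\omega=\eta R^2+R^{-4}$. If $\|z\|,\|y\|,R\|U\|\le K$ and $\omega$ is small enough, the client returns $(U^+,V+z\Delta^\top)$ with*

$$U^+=U-\frac{rv^\top}{R^2}+O\Big(\frac{\omega\|r\|}{R}\Big),\qquad \Delta=-\frac{U^\top r}{R^2}+\frac{\|r\|^2v}{2R^4}+O\Big(\frac{\omega\|r\|}{R^3}\Big). \tag{4}$$

*The constants and the threshold on $\omega$ depend only on $K,d,h$.*

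*Proof.* First let $\eta>0$. Put $q_s=\eta D_sr_s$, $g_s=\sum_{j<s}q_j$, $\ell_s=\sum_{j<s}\|q_j\|_1$ and $v_s=V_s^\top z$. By (2),

$$U_{s+1}=U_s-q_sv_s^\top,\qquad v_{s+1}=v_s-\|z\|^2U_s^\top q_s,$$
$$r_{s+1}=r_s-\|v_s\|^2q_s-\|z\|^2U_{s+1}U_s^\top q_s.$$

Note that $\|r\|\le2K$, and let $K'=K^2(K+4\|r\|_1)$. We show by induction that

$$\|r_s\|_1+\tfrac12R^2\ell_s\le\|r\|_1,\qquad\|U_s-U\|\le2R\ell_s,\qquad\|v_s-v\|\le K'\ell_s/R. \tag{5}$$

At step $s$, these bounds give $\ell_s\le2\|r\|_1/R^2$, $\|U_s\|\le(K+4\|r\|_1)/R$ and $\|v_s-v\|=O(R^{-3})$. The second and third bounds at step $s+1$ follow directly. Also $\|q_s\|_1\le\eta\|r\|_1=O(R^{-2})$, so $\|U_{s+1}\|=O(1/R)$. Therefore

$$r_{s+1}=r_s-R^2q_s+O(R^{-2}\|q_s\|_1). \tag{6}$$

Since $\eta R^2\le1$, we have $\|r_s-R^2q_s\|_1=\|r_s\|_1-R^2\|q_s\|_1$. This gives the first bound at step $s+1$.

The matrices $I-\eta R^2D_s$ have norm at most one, and their product has norm at most $e^{-hR^2}=O(R^{-4})$. Unrolling (6) gives $r_\tau=O(\|r\|R^{-4})$. Summing (6) then gives $g_\tau=r/R^2+O(\|r\|R^{-6})$. Moreover $U_s=U-g_sv^\top+O(\|r\|R^{-5})$, which proves the formula for $U^+$. Finally,

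$$\Delta=-\sum_sU_s^\top q_s=-U^\top g_\tau+\frac v2\Big(\|g_\tau\|^2-\sum_s\|q_s\|^2\Big)+O(\|r\|R^{-7}),$$

and $\sum_s\|q_s\|^2\le\eta\|r\|_1\ell_\tau=O(\omega\|r\|R^{-4})$.

For gradient flow over a finite time, take $D_s=I$ and let $\eta\to0$. The bound on $\ell_s$ bounds the path length uniformly in time, so the result extends to infinite time. □

### C.2 Proof Sketch

Let $p=1$, $v_m=z_m^\top V$ and $w_m=y_m/v_m$. Substituting $r=v_m(U-w_m)$ in (4) gives the leading terms

$$U^+\approx w_m,\qquad\Delta\approx\frac{\|w_m\|^2-\|U\|^2}{2v_m}. \tag{7}$$

So $U$ is reset in every round, while $V$ moves slowly. Let $\bar w=\frac1M\sum_mw_m$ and $W=\frac1M\sum_m\|w_m\|^2$. The average of $w_m$ over the participants has mean square

$$Q=\|\bar w\|^2+\tfrac1C\big(W-\|\bar w\|^2\big),$$

where we read $1/C=0$ under full participation. The mean drift of $V$ is then

$$f(V)=\frac1{2M}\sum_mz_m\frac{\|w_m\|^2-Q}{v_m}. \tag{8}$$

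We have $2\langle V,f(V)\rangle=W-Q$, so disagreement among the clients inflates $V$. Near a single wall $v_m=0$, the $m$-th term dominates and pushes $V$ away from it. The difficulty is at corners, where several terms of both signs are large together. We treat all corners with one potential, which increases along $f$.

### C.3 Formal Statement and Proof of Theorem 3.3

**Theorem C.2 (Formal).** *Let $p=1$ and $M_*=u_*v_*^\top$ with every $y_m\ne0$. Suppose Assumption 2.1 holds, and either $C\ge2$ or all clients participate. Let $G$ lie in a wrong chamber. There are $c,\sigma_0>0$, depending only on the instance, $G$ and $h$, such that the following holds for $\sigma\ge\sigma_0$ and $(U_0,V_0)=(0,\sigma G)$. With probability at least $1-e^{-c\sigma^4}$, for all $t$ with $\eta^2(\sigma^4+t)\le c$, the iterate $V_t$ lies in the chamber of $G$ and $\|V_t\|^4=\Theta(\sigma^4+t)$. In particular, (3) holds in all these rounds.*

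Call a subspace a *flat* if it is spanned by a nonempty subset of the $z_m$. For $\Lambda\ge1$, define

$$\Psi(V)=\min_{F\text{ a flat}}\Lambda^{-\dim F}\|\Pi_FV\|.$$

This function is homogeneous, $1$-Lipschitz and positive on every chamber. It also satisfies $|v_m|\ge\|z_m\|\Psi(V)$.

**Lemma C.3 (The potential increases).** *There are $\Lambda,c_1,C_1>0$, depending only on the instance, with the following property. If $V$ lies in a wrong chamber, $\psi=\Psi(V)$ and $0\le n\le c_1\psi^4$, then*

$$\|f(V)\|\le C_1\psi^{-3},\qquad\Psi(V+nf(V))\ge\psi+2c_1n\psi^{-3}.$$

*Proof.* The $w_m$ are multiples of $u_*$, and both signs occur. Dropping a term of sign opposite to $\bar w$ and applying Cauchy–Schwarz gives $\|\bar w\|^2\le(1-1/M)W$. Hence

$$0\le Q\le W-\frac W{2M}. \tag{9}$$

Call a flat $F$ *active* if $\Lambda^{-\dim F}\|\Pi_FV\|\le2\psi$. Let $F$ be active, let $z_m\notin F$, and put $F'=F+\operatorname{span}(z_m)$. Then

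$$\tfrac\Lambda2\|\Pi_FV\|\le\Lambda^{\dim F+1}\psi\le\|\Pi_{F'}V\|\le C_0\big(\|\Pi_FV\|+|v_m|\big).$$

The last step is the equivalence of norms on $F'$, so $C_0$ does not depend on $\Lambda$. For large $\Lambda$ we obtain $\|\Pi_FV\|/|v_m|=O(1/\Lambda)$.

The flat $F$ contains some $z_j$, and $|v_j|\le\|z_j\|\|\Pi_FV\|$. So $W=\Omega(\|\Pi_FV\|^{-2})$, and therefore $\|w_m\|^2=O(W/\Lambda^2)$ whenever $z_m\notin F$. The ratio $z_m^\top\Pi_FV/v_m$ equals $1$ if $z_m\in F$, and it is $O(1/\Lambda)$ otherwise. Thus

$$2\langle\Pi_FV,f(V)\rangle=\frac1M\sum_{z_m\in F}\big(\|w_m\|^2-Q\big)+O(W/\Lambda)\ge W-Q-O(W/\Lambda).$$

By (9), we can fix $\Lambda$ so that the right side is at least $W/(4M)$.

From now on constants may depend on $\Lambda$. The bound $|v_m|\ge\|z_m\|\psi$ gives $\|f(V)\|\le C_1\psi^{-3}$. For active $F$ we have $\|\Pi_FV\|=\Theta(\psi)$ and $W=\Omega(\psi^{-2})$. Consequently

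$$\Lambda^{-\dim F}\|\Pi_F(V+nf)\|\ge\Lambda^{-\dim F}\Big(\|\Pi_FV\|+n\frac{\langle\Pi_FV,f\rangle}{\|\Pi_FV\|}\Big)\ge\psi+\Omega(n\psi^{-3}).$$

For inactive $F$, the left side is at least $2\psi-C_1n\psi^{-3}$. Both bounds are at least $\psi+2c_1n\psi^{-3}$ when $c_1$ is small. □

*Proof of Theorem C.2.* Set $\Gamma=\max\{\|G\|/\Psi(G),\,1+C_1/c_1\}$ and $K_0=4\max_m\|y_m\|/\|z_m\|$. Call $(U,V)$ *good* if $V$ lies in the chamber of $G$ and

$$\Psi(V)\ge\sigma\Psi(G),\qquad\|V\|\le\Gamma\Psi(V),\qquad\|U\|\le K_0/\Psi(V).$$

The initial model is good. Starting from a good model with $\psi=\Psi(V)$, consider an epoch of $n=\lfloor\alpha\psi^4\rfloor$ rounds, where $\alpha\le c_1$ is a small constant. Suppose for now that $\bar\omega=\eta\psi^2+\psi^{-4}$ is small.

As long as $\|V_t-V\|\le\psi/2$ and $\|U_t\|\le K_0/\psi$, each $z_m^\top V_t$ keeps its sign and has magnitude between $\|z_m\|\psi/2$ and $O(\psi)$. Lemma C.1 then applies, with leading terms (7). It gives

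$$\|V_{t+1}-V_t\|=O(\psi^{-3}),\qquad\|U_{t+1}\|\le\frac{K_0}{2\psi}+O\Big(\frac{\bar\omega}\psi\Big)\le\frac{2K_0}{3\psi}. \tag{10}$$

For small $\alpha$, both conditions therefore persist through the epoch, and $\|V_t-V\|=O(\alpha\psi)$.

Freeze $v_m$ and $w_m$ at their values at the start of the epoch, and let $\mathcal B_t$ be the list of participants in round $t$. In every round of the epoch except the first, (7) gives

$$V_{t+1}-V_t=\xi_t+O\big((\alpha+\bar\omega)\psi^{-3}\big),$$
$$\xi_t=\frac1{|\mathcal B_t|}\sum_{m\in\mathcal B_t}\frac{z_m}{2v_m}\Big(\|w_m\|^2-\Big\|\frac1{|\mathcal B_{t-1}|}\sum_{j\in\mathcal B_{t-1}}w_j\Big\|^2\Big).$$

Given the start of the epoch, each $\xi_t$ has mean $f(V)$ and norm $O(\psi^{-3})$. The terms with even $t$ are independent, and so are those with odd $t$. Apply Hoeffding's inequality to each coordinate of both sums. Except with probability $4k\,e^{-\Omega(\alpha^2n)}$, the final iterate $V'$ satisfies

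$$\|V'-V-nf(V)\|=O\big((\alpha+\bar\omega+1/n)\,n\psi^{-3}\big)\le c_1n\psi^{-3}.$$

For the last step we first fix $\alpha$ small, and then require $\bar\omega$ small and $\sigma$ large. Lemma C.3 now gives

$$\Psi(V')\ge\psi+c_1n\psi^{-3},\qquad\|V'-V\|\le(C_1+c_1)n\psi^{-3}.$$

By the choice of $\Gamma$, we get $\|V'\|\le\Gamma\Psi(V')$. Since $\Psi(V')\le3\psi/2$, (10) shows that the final model is good.

Each successful epoch increases $\Psi^4$ by $\Theta(n)$. Hence $\Psi(V_t)^4$ and $\|V_t\|^4$ are both $\Theta(\sigma^4+t)$. It follows that $\bar\omega$ is small enough in every epoch that starts while $\eta^2(\sigma^4+t)\le c$. The epoch lengths grow geometrically, so the failure probabilities sum to $e^{-\Omega(\sigma^4)}$. □

### C.4 Formal Statement and Proof of Theorem 3.4

Let $n=k-1$ and $0<\epsilon\le1$, and fix a unit vector $y\in\mathbb R^d$. The instance $\mathcal I_\epsilon$ has $2n$ clients with side information $z_{i,\pm}=(\pm e_i,\epsilon)$. Every client has ratings $y$, so $M_*=ye_k^\top/\epsilon$. The last coordinate is a constant, and the others are useless.

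**Theorem C.4 (Formal).** *Suppose Assumption 2.1 holds, all clients participate, and $(U_0,V_0)=(0,\sigma G)$.*

*(a) Let $p<k$ and $\delta>0$. Suppose the first $n$ rows of $G$ are nonzero and span $\mathbb R^p$. There are $\epsilon_0,\sigma_0,c>0$, depending only on $G,d,h,\delta$, such that on $\mathcal I_\epsilon$ with $\epsilon\le\epsilon_0$ and $\sigma\ge\sigma_0$,*

$$\max_m\|U_tV_t^\top z_m\|\le\delta\quad\text{whenever }\eta^2(\sigma^4+t)\le c.$$

*If $\eta=0$, the left side tends to zero. The constants are uniform over compact sets of such $G$.*

*(b) Let $p\ge k$ and $\operatorname{rank}G=k$. For every instance there are $\sigma_0,c>0$ such that $\mathcal L(U_t,V_t)=O((1-c)^t)$ whenever $\sigma\ge\sigma_0$ and $\eta\sigma^2\le c$.*

A Gaussian $G$ satisfies the relevant hypothesis almost surely. In (a), it lies in a suitable compact set with probability $0.99$.

*Proof of (a).* Let $a_1,\dots,a_n$ be the first $n$ rows of $V$, and let $\beta$ be $\epsilon$ times its last row. Client $(i,\pm)$ has $v=\pm a_i+\beta$. In the notation of Lemma C.1, a round performs

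$$a_i'=a_i+\frac{\Delta_{i,+}-\Delta_{i,-}}{2n},\qquad\beta'=\beta+\frac{\epsilon^2}{2n}\sum_i(\Delta_{i,+}+\Delta_{i,-}). \tag{11}$$

Let $\lambda>0$ be the least eigenvalue of $\frac1n\sum_i\hat a_i\hat a_i^\top$ at $t=0$. We choose in turn a large $K_1\ge1$, a small $\theta\le1/K_1$, and then $\epsilon_0$ and $\sigma_0\ge\theta^{-1/4}$. Implied constants do not depend on these choices. Put $c=\theta^2$, $T=\sigma^4+t$ and

$$\theta_t=\theta(\sigma^4/T)^{1/8}+\eta\sqrt T.$$

In the stated range of $t$, we have $\theta_t\le2\theta$ and $\sum_t\theta_t/T=O(\theta)$. We prove by induction that:

1. $t/n\le\|a_i(t)\|^4-\|a_i(0)\|^4\le3t/n$ and $\|\hat a_i(t)-\hat a_i(0)\|\le\lambda/8$;
2. $\|\beta_t\|\le\theta_tT^{1/4}$;
3. $\|U_t\|\le K_1\theta_tT^{-1/4}$.

These hold at $t=0$ for small $\epsilon_0$. Assume they hold up to round $t$. Every client then has $\|v\|=\Theta(T^{1/4})$, and Lemma C.1 applies with $\omega=O(\theta_t)$. It gives

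$$U^+_{i,\pm}=U(I-\hat v\hat v^\top)\pm\frac{ya_i^\top}{\|a_i\|^2}+O(\theta_tT^{-1/4}),\qquad\Delta_{i,\pm}=\pm\frac{a_i}{2\|a_i\|^4}+O(K_1\theta_tT^{-3/4}).$$

*Claim 3.* For small $\theta$, each $\hat v$ is within $\lambda/4$ of $\pm\hat a_i(0)$. So the average of $\hat v\hat v^\top$ is at least $\lambda I/2$. The terms with $\pm$ cancel in the average, and for large $K_1$,

$$\|U_{t+1}\|\le(1-\lambda/2)\|U_t\|+O(\theta_tT^{-1/4})\le(1-\lambda/4)K_1\theta_tT^{-1/4}.$$

The bound in claim 3 loses at most a fraction $1/T$ per round. The claim follows for large $\sigma_0$.

*Claim 1.* By (11),

$$a_i'=\Big(1+\frac1{2n\|a_i\|^4}\Big)a_i+O(K_1\theta_tT^{-3/4}).$$

So $\|a_i\|^4$ increases by $2/n+O(K_1\theta)$, and $\hat a_i$ moves by $O(K_1\theta_t/T)$. The total movement of $\hat a_i$ is $O(K_1\theta)$. The claim follows for small $\theta$.

*Claim 2.* The leading terms cancel in the update of $\beta$, so $\|\beta'-\beta\|=O(\epsilon^2K_1\theta_tT^{-3/4})$. The bound $\theta_tT^{1/4}=\theta\sigma^{1/2}T^{1/8}+\eta T^{3/4}$ increases by at least $\theta_tT^{-3/4}/16$ per round. The claim follows for small $\epsilon_0$.

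All predictions therefore have norm $O(K_1\theta_t)$. This is at most $\delta$ for small $\theta$, and it tends to zero if $\eta=0$. □

*Proof of (b).* Let $S=GG^\top\succ0$ and $E=UV^\top-M_*$. Suppose $\|V-\sigma G\|\le1$ and $\|U\|\le K_1/\sigma$. Client $m$ has residual $Ez_m$, so Lemma C.1 gives

$$E'=E-\frac1M\sum_m\frac{Ez_mz_m^\top S}{z_m^\top Sz_m}+O_{K_1}\big((\eta\sigma^2+\sigma^{-1})\|E\|\big).$$

Put $b_m=S^{1/2}z_m$. The main term multiplies $ES^{-1/2}$ on the right by $I-\frac1M\sum_m\hat b_m\hat b_m^\top$. The $b_m$ span $\mathbb R^k$, so this matrix has norm $1-\lambda$ with $\lambda>0$.

Given $K_1$, take $c$ small and $\sigma_0$ large. Then $\|ES^{-1/2}\|$ contracts by a factor $1-\lambda/2$. Also $\|V'-V\|=O_{K_1}(\|E\|/\sigma^3)$, and $\|U'-U\|\le C_2\|E\|/\sigma$ with $C_2$ independent of $K_1$. The contraction bounds $\sum_t\|E_t\|$ by a constant $C_3$ that is also independent of $K_1$. With $K_1=C_2C_3$ and $\sigma_0$ large, both hypotheses persist for all $t$. □

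### C.5 Formal Statement and Proof of Theorem 3.5

Let $d=1$ and $k=p+1$. Let $\mathcal X\subset\mathbb R^p$ consist of the unit vectors $\pm e_i$ and $(\pm e_i\pm e_j)/\sqrt2$ for $i<j$. Fix a rational $\pi\in(0,1]$ with

$$\pi p(p-2)<2. \tag{12}$$

In the instance $\mathcal J_\epsilon$, a uniformly random client has $z=(x,\epsilon y)$. Here $x$ is uniform on $\mathcal X$, and the rating $y\in\{0,1\}$ is independent of $x$ with mean $\pi$. Thus $M_*=e_k^\top/\epsilon$ and $\Sigma=\operatorname{diag}(I/p,\pi\epsilon^2)$. This is a multiple of the identity when $\epsilon^2=1/(\pi p)$. For $p\le2$ we may take $\pi=1$, which makes all ratings identical.

Write $U=u^\top$. Let $A$ be the top $p\times p$ block of $V$, and let $\beta$ be $\epsilon$ times its last row. Define

$$\mathcal S=\{u=0,\ \beta=0,\ \eta AA^\top=I\}.$$

Every point of $\mathcal S$ predicts zero. It is a strict saddle, because to second order $\mathcal L=\frac\pi2-\pi u^\top\beta+\frac{\|u\|^2}{2p\eta}$.

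**Theorem C.5 (Formal).** *Run FedAvg on $\mathcal J_\epsilon$ with full participation and $D_s=1$.*

*(a) For every $\epsilon>0$ there is $\eta_0>0$ such that, for all $0<\eta\le\eta_0$ and all $\tau\ge2$, the set $\mathcal S$ attracts one of its neighborhoods.*

*(b) Let $\tau=2$ and $0<\eta\le\eta_1$, where $\eta_1>0$ depends only on $p$ and $\pi$. Let $U_0=0$, and let $V_0$ be any matrix with $A_0$ invertible and $\eta\|V_0\|^2\le1$. Then the iterates converge to $\mathcal S$ for all sufficiently small $\epsilon>0$.*

*Proof.* Let $\mathbb E$ denote the average over clients. A client has $v=A^\top x+y\beta$ and returns $(u^+,V+z\Delta^\top)$, where $\Delta=-\eta\sum_sr_su_s$. A round is the map

$$u'=\mathbb Eu^+,\qquad\beta'=\beta+\epsilon^2\,\mathbb E[y\Delta],\qquad A'=A+\mathbb E[x\Delta^\top]. \tag{13}$$

The pair $(u^+,\Delta)$ is polynomial in $(u,v,\epsilon^2)$ and odd in $(u,v)$. By the symmetry $x\mapsto-x$, both $\mathbb Eu^+$ and $\mathbb E[y\Delta]$ vanish when $u=\beta=0$, for every $A$. The map also commutes with $(U,V)\mapsto(UO,VO)$ for orthogonal $O$.

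*Linearization.* Take the point of $\mathcal S$ with $A=\eta^{-1/2}I$. There $P:=\eta vv^\top=xx^\top$. The first local step gives $u_1=\eta yv$, $v_1=v$ and $r_1=0$, and later steps do nothing. So $\mathcal S$ consists of fixed points. Put $\rho=\eta^2(1+\epsilon^2)$. Differentiating the first step gives

$$\delta u_1=(I-P)\delta u+\eta y\,\delta v,\qquad\delta v_1=\delta v+\eta\|z\|^2y\,\delta u,$$
$$\delta r_1=y\,v^\top(2\eta\,\delta v+\rho\,\delta u).$$

For $s\ge1$ we have $\delta r_{s+1}=(1-\eta\|v\|^2-\eta\|z\|^2\|u_1\|^2)\delta r_s=-\rho y\,\delta r_s$. Let $\gamma=\sum_{j=0}^{\tau-2}(-\rho)^j$, which lies in $[1-\rho,1]$ when $\rho<1$. Then

$$\delta u^+=(I-P)\delta u+y\big[\eta\,\delta v-\gamma P(2\eta\,\delta v+\rho\,\delta u)\big],$$
$$\delta\Delta=\eta y\big[\delta u-\gamma P(2\eta\,\delta v+\rho\,\delta u)\big].$$

Substitute $\delta v=\delta A^\top x+y\,\delta\beta$ and average. Odd moments of $x$ vanish and $\mathbb EP=I/p$, so

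$$\delta u'=(1-\kappa_1)\delta u+\kappa_2\delta\beta,\qquad\delta\beta'=\delta\beta+\epsilon^2(\kappa_3\delta u-\kappa_4\delta\beta), \tag{14}$$
$$\delta A'=\delta A-2\pi\gamma\eta^2\,\mathcal T(\delta A),\qquad\mathcal T(X):=\mathbb E[(x^\top Xx)xx^\top], \tag{15}$$

where

$$\kappa_1=\frac{1+\pi\gamma\rho}p,\quad\kappa_2=\pi\eta\Big(1-\frac{2\gamma}p\Big),\quad\kappa_3=\pi\eta\Big(1-\frac{\gamma\rho}p\Big),\quad\kappa_4=\frac{2\pi\gamma\eta^2}p.$$

By (12), for small $\eta$ and uniformly in $\tau\ge2$ and bounded $\epsilon$,

$$\mu:=\kappa_4-\frac{\kappa_2\kappa_3}{\kappa_1}=\frac{\pi\eta^2}p\big[2-\pi p(p-2)\big]+O(\eta^4)>0.$$

For comparison, $\tau=1$ corresponds to $\gamma=0$, which gives $\mu<0$.

*Part (a).* The identity minus the $2\times2$ matrix in (14) has trace $1/p+O(\eta^2)$ and determinant $\epsilon^2\kappa_1\mu$. So the eigenvalues of (14) are $1-1/p+O(\eta^2)$ and $1-\epsilon^2\mu(1+O(\eta^2))$. Both lie in $(-1,1)$ for small $\eta$.

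The matrices $xx^\top$ span the symmetric matrices, so $0\prec\mathcal T\preceq I$ on that space. Hence (15) contracts symmetric $\delta A$. Antisymmetric $\delta A$ are the directions of the rotation symmetry. After each round, use the polar decomposition to rotate $A$ into a positive definite matrix. The resulting smooth map has a fixed point whose Jacobian has spectral radius below one. That point is attracting, which proves (a).

*Part (b): a basin independent of $\epsilon$.* Fix a small $\eta$, and evaluate the $\kappa_i$ and $\mu$ at $\epsilon=0$. Put

$$\tilde u=u-\frac{\kappa_2}{\kappa_1}\beta,\qquad N=\max\Big\{\|\beta\|,\frac{4\kappa_3}\mu\|\tilde u\|\Big\},\qquad\zeta=\|\eta AA^\top-I\|_F.$$

The polynomials $\mathbb Eu^+$ and $\mathbb E[y\Delta]$ vanish when $N=0$. So, with $\nu=N+\zeta+\epsilon^2$ small, (13) and (14) give

$$\tilde u'=(1-\kappa_1)\tilde u+O(\nu N),\qquad\beta'=\beta+\epsilon^2\big(-\mu\beta+\kappa_3\tilde u+O(\nu N)\big).$$

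Since $|1-\kappa_1|<1$, these imply $N'\le(1-\epsilon^2\mu/2)N$ for small $\nu$. By (15) we also have $\zeta'\le q\zeta+O(N)$, with $q<1$ independent of $\epsilon$. Choose $\zeta_0$ small and then $N_0$ smaller. For all small $\epsilon>0$, the open set $\mathcal N=\{\zeta<\zeta_0,\ N<N_0\}$ is then invariant and attracted to $\mathcal S$.

*Part (b): reaching the basin.* Consider (13) at $\epsilon=0$, started from $u=\beta=0$. Both remain zero. The first local step gives $u_1=\eta yv$ and $r_1=y(\eta\|v\|^2-1)$. With $S=\eta AA^\top$, $\chi=x^\top Sx$ and $\alpha=\pi\eta^2$, a round is therefore

$$S'=(I+\alpha H)S(I+\alpha H),\qquad H=\mathbb E[(1-\chi)xx^\top].$$

Let $\varphi=\mathbb E(1-\chi)^2$, so that $\|H\|_F^2\le\varphi$. While $\operatorname{tr}S\le3p$, and for small $\alpha$,

$$\operatorname{tr}S'=\operatorname{tr}S+2\alpha\,\mathbb E[\chi(1-\chi)]+O(\alpha^2\varphi),$$
$$\log\det S'=\log\det S+2\alpha\,\mathbb E[1-\chi]+O(\alpha^2\varphi),$$

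with constants depending only on $p$. Initially $\operatorname{tr}S\le p$. If $\operatorname{tr}S\ge2p$, then $\mathbb E\chi\ge2$, so $\mathbb E[\chi(1-\chi)]\le-2$ and the trace decreases. Otherwise it increases by $O(\alpha)$. Hence $\operatorname{tr}S\le3p$ in every round.

It follows that $\operatorname{tr}S-\log\det S$ decreases by at least $\alpha\varphi$ per round. This quantity starts finite and is always at least $p$, so $\varphi\to0$. Since the $xx^\top$ span the symmetric matrices, $S\to I$.

The trajectory with $\epsilon=0$ thus enters $\mathcal N$ after finitely many rounds. Both the map (13) and the initial value of $\beta$ are continuous in $\epsilon$. So the trajectory enters $\mathcal N$ for all small $\epsilon>0$ as well, and it then converges to $\mathcal S$. □
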